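# Median Unbiasedness at Almost Every Point Forces Chernoff's Law in Isotonic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mallick, Sarkar and Kuchibhotla showed that the isotonic least squares estimator has a large family of pointwise limit laws, indexed by a convex drift, and that HulC confidence intervals are valid when the drift is even. We show that only Chernoff's law survives when validity is required at almost every point. In Gaussian white noise, for every monotone signal, the Kolmogorov distance from the law of the estimation error to the nearest scaled Chernoff law is at most a universal constant times a maximal function of the median bias. For random design regression, under a moment condition and mild conditions on the variance and the regression functions, the average excess miscoverage of HulC is therefore comparable to the average squared distance from Chernoff's law, up to an $o(1)$ term. For a fixed strictly increasing regression function, four properties are equivalent at almost every point: validity of HulC, convergence to Chernoff's law, local oddness, and local linearity. The exceptional set can have Hausdorff dimension one, and local linearity cannot be replaced by a positive derivative.

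## 1. Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be independent and identically distributed, with a non-decreasing regression function $f_n(x)=\mathbb E[Y_i\mid X_i=x]$ that may depend on $n$. The isotonic least squares estimator (LSE) $\widehat f_n$ minimizes $\sum_i(Y_i-f(X_i))^2$ over non-decreasing $f$. Any fixed monotone rule may be used to interpolate between design points.

Where a fixed regression function has a positive derivative, the normalized error converges to a multiple of
$$\mathbb C=\operatorname*{arg\,min}_t\{W(t)+t^2\},$$
where $W$ is two-sided Brownian motion (Chernoff, 1964; Brunk, 1970). Wright (1981) and Cator (2011) obtained other limits at points of power-type behavior. Mallick, Sarkar and Kuchibhotla (2023), henceforth MSK, assume only that
$$\sqrt{n/s_n}\,\big(f_n(x_0+c/s_n)-f_n(x_0)\big)\to\psi(c)$$
for a non-decreasing $\psi$ satisfying a growth condition. Up to scaling, their limit is the slope at zero of the greatest convex minorant of $W+\Psi$, where $\Psi'=\psi$. Chernoff's law is the case of linear $\psi$.

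For inference, MSK use HulC (Kuchibhotla, Balakrishnan and Wasserman, 2024), which reports the range of the estimates from a few disjoint batches. Its validity rests on asymptotic median unbiasedness. MSK prove this property when $\psi$ is odd, and ask whether oddness is necessary. They also bound the coverage error by the square of a Kolmogorov distance, using the Berry–Esseen bounds of Han and Kato (2022). These arguments all pass from the shape of the function to the law of the error, and then to its median. We prove a converse: the medians at neighboring points control both the law and the shape.

**Main contributions.**

1. In the Gaussian model, the distance from Chernoff's law at a point is bounded by a maximal function of the median bias (Theorem 2.1). The constant is universal, and the signal need only be monotone. The two quantities thus have comparable $L^p$ norms for $1<p\le\infty$.
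2. Under assumptions (R1)–(R3) below, we prove a lower bound on the average miscoverage of HulC that matches the upper bound up to a constant factor and an $o(1)$ term (Theorem 3.1). Under (R1), every finite nonlinear $\psi$, odd or not, makes HulC fail to be uniformly valid on each neighborhood of $x_0$ (Proposition 3.2).
3. Under (R1), for a fixed strictly increasing function, local oddness is necessary for validity at almost every point, and so is a Chernoff limit (Theorem 3.3).

We know of no earlier bound on the distance to Chernoff's law in terms of median bias. Our proof treats the median bias as a nonlocal elliptic operator acting on the signal. The barrier and rescaling methods come from elliptic regularity theory; see Caffarelli and Silvestre (2009) for the nonlocal setting. Our linear step is a quantitative relative of the converse mean value and Liouville theorems of Baxter (1972) and Hansen and Nikolov (2010). The use of a length scale defined by the function itself follows Cator (2011).

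**Why the point should vary.** The uniformity results of MSK concern classes of functions that are asymptotically odd about a given $x_0$. In practice, intervals are reported at many points, and a center of symmetry is rarely known exactly. Our results describe what remains of the guarantee in that situation.

**Organization.** Section 2 treats the Gaussian model. Section 3 gives the consequences for HulC and two examples. Section 4 discusses limitations. The remaining proofs are in the appendices. Throughout, $c$ and $C$ are positive constants that may change from line to line.

## 2. Results for the Limiting Distributions

### 2.1 A Lower Bound on the Median Bias

Call $\psi:\mathbb R\to[-\infty,\infty]$ a *profile* if it is non-decreasing and non-constant, and the interior $I$ of $\{|\psi|<\infty\}$ is non-empty. Let $\Psi$ be a primitive of $\psi$ on $I$. For $t\in I$, let $S_\psi(t)$ be the left derivative at $t$ of the greatest convex minorant of $W+\Psi$ on $I$.

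Finite profiles give limit laws of the type studied by MSK. Infinite values mark the ends of the domain. In the white noise model $dY=f\,dx+\sigma n^{-1/2}dW$ on $(0,1)$, the LSE is $\sigma n^{-1/2}S_\psi$, where $\psi=\sqrt n f/\sigma$ is extended by $-\infty$ on the left and $+\infty$ on the right.

For a random variable $V$, put
$$\mathfrak d(V)=\inf_{\kappa>0}\sup_{a}\big|\mathbb P(V\le a)-\mathbb P(\kappa\mathbb C\le a)\big|.$$
Define the signed median bias, the distance from Chernoff's law, and the distance from linearity by
$$b_\psi(t)=\mathbb P(S_\psi(t)>\psi(t))-\tfrac12,\qquad d_\psi(t)=\mathfrak d\big(S_\psi(t)-\psi(t)\big),$$
$$\lambda_\psi(t)=\inf_{r>0}\int e^{-2|s|}\min\Big\{1,\big|\sqrt r\,(\psi(t+rs)-\psi(t))-s\big|\Big\}\,ds .$$
Since $\mathbb C$ is continuous and symmetric, $|b_\psi|\le d_\psi$. For $R\ge1$, set
$$h_R(t)=\sup\big\{h>0:\sqrt h\,(\psi(t+h)-\psi(t-h))\le 2R^{3/2}\big\},$$
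$$\Delta_R(t)=|b_\psi(t)|+\sup_{0<h\le h_R(t)}\frac1{2h}\int_{t-h}^{t+h}|b_\psi| .$$
Then $0<h_R(t)<\infty$ and $(t-h_R(t),t+h_R(t))\subset I$. For $\psi(t)=t$ we have $h_R=R$.

**Theorem 2.1.** *There is a universal constant $C$ such that, for every profile $\psi$, every $t\in I$ and every $R\ge1$,*
$$d_\psi(t)+\lambda_\psi(t)\le C\big(\Delta_R(t)+R^{-5}\big).$$

**Corollary 2.2.** *Let $\psi$ be a profile.*

*(a) For $1<p\le\infty$, there is a constant $C_p$, depending only on $p$, such that*
$$\|b_\psi\|_{L^p(I)}\le\|d_\psi\|_{L^p(I)}\le C_p\|b_\psi\|_{L^p(I)}.$$

*(b) The following are equivalent: $b_\psi=0$ almost everywhere on $I$; $\lambda_\psi(t)=0$ for some $t\in I$; $I=\mathbb R$ and $\psi$ is affine.*

*Proof.* Let $\mathcal M$ be the Hardy–Littlewood maximal operator, which is bounded on $L^p(\mathbb R)$ for $1<p\le\infty$ (Stein, 1970, Chapter I). Extend $b_\psi$ by zero. Letting $R\to\infty$ gives
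$$d_\psi+\lambda_\psi\le C(|b_\psi|+\mathcal Mb_\psi).$$
This proves (a), and shows that the first statement in (b) implies the second.

If $\lambda_\psi(t)=0$, then $\sqrt{r_j}(\psi(t+r_js)-\psi(t))\to s$ for some sequence $r_j$, locally uniformly by monotonicity. The $r_j$ stay away from $0$ because $\psi$ is bounded near $t$. They stay bounded because $\psi$ is not constant. Passing to a convergent subsequence shows that $\psi$ is affine on $\mathbb R$. Finally, an affine profile gives a scaled Chernoff law at every point. ∎

**Remark 2.3 (On the form of the bound).** The quantity $\Delta_R(t)$ cannot be replaced by $|b_\psi(t)|$, since every odd profile has $b_\psi(0)=0$. By part (a), the first power of the median bias is the correct one.

### 2.2 Proof of Theorem 2.1

Let $\varphi$ be measurable and locally bounded on an open interval containing $0$, equal to $-\infty$ to its left and $+\infty$ to its right. For $s\ge0$, define
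$$Z_+(s)=-W(s)-\int_0^s\varphi,\qquad Z_-(s)=-W(-s)+\int_{-s}^0\varphi,$$
and put
$$M_\pm=\sup_{s\ge0}Z_\pm(s),\qquad Q(\varphi)=\mathbb P(M_+<M_-).$$
For every $\varphi$ used below, at least one of $M_\pm$ is almost surely finite. We need four lemmas, which are proved in Appendices A–C.

**Lemma 2.4.**

*(a) $M_+\ne M_-$ almost surely. The functional $Q$ is non-decreasing in $\varphi$, and $Q(-\varphi(-\,\cdot))=1-Q(\varphi)$. In particular, $Q(\varphi)=1/2$ for odd $\varphi$.*

*(b) For a profile $\psi$, we have $\mathbb P(S_\psi(t)>a)=Q(\psi(t+\cdot)-a)$, and this is continuous in $a$.*

*(c) If $\tilde\psi(s)=\sqrt r(\psi(t+rs)-a)$, then $S_{\tilde\psi}(s)$ has the law of $\sqrt r(S_\psi(t+rs)-a)$.*

*(d) Suppose $\varphi_0=\varphi_1$ on $(-\rho,\rho)$, and $\operatorname{sgn}(s)\varphi_i(s)\ge\rho/8$ for $|s|\ge\rho/2$ and $i=0,1$. Then $|Q(\varphi_1)-Q(\varphi_0)|\le2e^{-\rho^3/256}$.*

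For $D\ge1$, let $\mathcal C_D$ be the class of measurable $\varphi$ with $|\varphi(s)-s|\le D+|s|/2$ for all $s$. On this class, differences of $Q$ are given by positive kernels.

**Lemma 2.5.** *There are a constant $C_D$ and a positive even function $\underline k_D$, non-increasing in $|s|$, with the following properties. Let $\varphi_0,\varphi_1\in\mathcal C_D$ and $g=\varphi_1-\varphi_0$.*

*(a) We have*
$$\sup_a|Q(\varphi_1-a)-Q(\varphi_0-a)|\le C_D\int e^{-2|s|}|g(s)|\,ds.$$
*Also, $Q(\varphi_0-a)+1-Q(\varphi_0+a)\le C_De^{-a}$ for $a\ge0$.*

*(b) We have $Q(\varphi_1)-Q(\varphi_0)=\int kg$ for a function $k$ with $\underline k_D(s)\le k(s)\le C_De^{-2|s|}$. If $g$ is even, then $k$ can be taken even.*

The next lemma places the graph of $\psi$ in a strip whose width does not grow with its length.

**Lemma 2.6.** *There are universal constants $D\ge1$ and $c_0\in(0,1]$ with the following property. Let $T>0$, and let $\psi$ be a profile with $\psi(y-)\le y\le\psi(y+)$ for $y=\pm T$. If $\int_{-T}^T|b_\psi|\le c_0T^{-4}$, then $|\psi(t)-t|\le D$ for $|t|<T$.*

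**Lemma 2.7.** *Let $p_t$, $t\in\mathbb R$, be a measurable family of even probability densities. Suppose $\underline p(s)\le p_t(s)\le Ke^{-2|s|}$, where $\underline p$ is positive, even and non-increasing in $|s|$. Put*
$$Pv(t)=\int p_t(s)v(t+s)\,ds,\qquad \mathcal Lv=Pv-v.$$
*If $v$ is bounded and measurable and $|\mathcal Lv(t)|\le\delta(1+|t|)^5$ for all $t$, then some affine $\ell$ satisfies*
$$|v(t)-\ell(t)|\le C\delta(1+|t|)^7\quad\text{for all }t.$$
*Here $C$ depends only on $\underline p$ and $K$.*

*Proof of Theorem 2.1.* Put $\delta=\Delta_R(t)+R^{-5}$. Since $d_\psi+\lambda_\psi\le2$, we may assume that $\delta$ is smaller than any given universal constant. Set $T=(c_0/(2\delta))^{1/5}$. Then $T$ is large and $T\le R$.

*Step 1: normalization.* Let $h=h_T(t)$. By its definition, there are real numbers
$$a_\pm\in\big[\psi((t\pm h)-),\,\psi((t\pm h)+)\big]\quad\text{with}\quad\sqrt h\,(a_+-a_-)=2T^{3/2}.$$
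Apply Lemma 2.4(c) with $r=h/T$ and $a=(a_++a_-)/2$. This change of variables preserves $b$, $d$ and $\lambda$. We may therefore assume that $t=0$, that $\psi(y-)\le y\le\psi(y+)$ for $y=\pm T$, and that
$$|b_\psi(0)|\le\delta,\qquad\int_{-y}^y|b_\psi|\le2y\delta\quad(0<y\le T).\tag{1}$$
Since $2T\delta=c_0T^{-4}$, Lemma 2.6 gives $|\psi(s)-s|\le D$ on $(-T,T)$.

Let $\bar\psi(s)=\psi(s)$ for $|s|<T$ and $\bar\psi(s)=s$ otherwise. This is a profile. Write $\bar b=b_{\bar\psi}$. For $|t|\le T/2$ and $|a|\le T/16$, Lemma 2.4(d) with $\rho=T/2$ gives
$$\big|\mathbb P(S_\psi(t)>\psi(t)+a)-\mathbb P(S_{\bar\psi}(t)>\psi(t)+a)\big|\le C\delta .$$
At $t=0$ this extends to all $a$, by monotonicity in $a$ and the tail bound in Lemma 2.5(a). Since $\delta T^5=c_0/2$, we obtain
$$d_\psi(0)\le d_{\bar\psi}(0)+C\delta,\qquad|\bar b(t)|\le|b_\psi(t)|\mathbf 1\{|t|\le T/2\}+C\delta(1+|t|)^5.\tag{2}$$

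*Step 2: a mean value identity.* Fix $t\in\mathbb R$. The function $\varphi(s)=\bar\psi(t+s)-\bar\psi(t)$ and its odd part both lie in $\mathcal C_{2D}$. The odd part has $Q=1/2$, and the difference of the two functions is even. Lemma 2.5(b) gives an even kernel $k_t$ with
$$\bar b(t)=\int k_t(s)\frac{\varphi(s)+\varphi(-s)}2\,ds=\int k_t(s)\big(\bar\psi(t+s)-\bar\psi(t)\big)\,ds.\tag{3}$$
The densities $p_t=k_t/\int k_t$ satisfy the assumptions of Lemma 2.7 with universal bounds. Let $w(s)=\bar\psi(s)-s$. Since $\mathcal L$ annihilates affine functions, (3) gives $|\mathcal Lw|\le C|\bar b|$.

*Step 3: linearity.* The function $v=Pw=w+\mathcal Lw$ is bounded, and $\mathcal Lv=P\mathcal Lw$. By (1) and (2),
$$|\mathcal Lv(t)|\le C\int e^{-2|s|}|\bar b(t+s)|\,ds\le C\delta(1+|t|)^5.$$
Apply Lemma 2.7 to $v$, and use $|v-w|\le C|\bar b|$ and $|\bar b(0)|\le C\delta$. We obtain a slope $m$ such that
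$$E(s):=|\bar\psi(s)-\psi(0)-ms|\le C|\bar b(s)|+C\delta(1+|s|)^7.$$
By (1) and (2) again, $\int e^{-|s|}E(s)\,ds\le C\delta$. Moreover,
$$|m-1|\,|s|\le2D+C+C\delta(1+|s|)^7.$$
Taking $s$ to be a large constant shows that $|m-1|\le1/2$ when $\delta$ is small.

The profile $s\mapsto ms$ thus lies in $\mathcal C_{2D}$, and it gives the law of $(4m)^{1/3}\mathbb C$. Lemma 2.5(a) yields $d_{\bar\psi}(0)\le C\delta$, so $d_\psi(0)\le C\delta$ by (2). Finally, taking $r=m^{-2/3}\in[1/2,2]$ gives
$$\lambda_\psi(0)\le C\int e^{-|s|}E(s)\,ds+e^{-T}\le C\delta.\qquad∎$$

## 3. Inference for Isotonic Regression

We take the design to be uniform. A continuous design distribution $H$ reduces to this case on replacing $X$ by $H(X)$. Consider the following assumptions.

**(R1)** $X\sim\mathrm{Unif}[0,1]$ and $Y=f_n(X)+\xi$, where $f_n:[0,1]\to\mathbb R$ is non-decreasing and $\mathbb E[\xi\mid X]=0$. The variance $\mathbb E[\xi^2\mid X=x]=\sigma^2(x)$ is continuous and positive on $[0,1]$ and does not depend on $n$. For some $\gamma>0$, $\mathbb E[|\xi|^{2+\gamma}\mid X]$ is bounded uniformly in $n$.

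**(R2)** $f_n(1)-f_n(0)=o(n)$.

**(R3)** Either $\sigma$ is constant, or $\sqrt n\,(f_n(v)-f_n(u))\to\infty$ for all $0\le u<v\le1$.

The law of $\xi$ may depend on $X$ and on $n$. Every fixed strictly increasing function satisfies (R2) and (R3).

Fix $B\ge2$ and put $\alpha=2^{1-B}$. Given $B$ independent batches of $n$ observations each, the HulC interval $\widehat{\mathrm{CI}}_n(x)$ is the convex hull of the $B$ batch LSEs at $x$. Write
$$e_n(x)=\mathbb P\big(f_n(x)\notin\widehat{\mathrm{CI}}_n(x)\big)-\alpha,\qquad d_n(x)=\mathfrak d\big(\widehat f_n(x)-f_n(x)\big).$$
The three results below are proved in Appendix D.

### 3.1 A Lower Bound on the Miscoverage of HulC

**Theorem 3.1.** *There is a universal $c>0$ such that, under (R1)–(R3),*
$$c\,\alpha B^2\int_0^1d_n(x)^2\,dx-o(1)\ \le\ \int_0^1e_n(x)\,dx\ \le\ 4\int_0^1d_n(x)^2\,dx .$$
*In particular, the average coverage tends to $1-\alpha$ if and only if $d_n\to0$ in measure.*

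No limiting distribution is assumed to exist. In the white noise model, the same inequalities hold without the $o(1)$ term for every $n$ and every monotone $f$. This follows from Corollary 2.2(a) and inequality (8) in Appendix D.

There is also a local version in the setting of MSK.

**Proposition 3.2.** *Assume (R1). Let $x_0\in(0,1)$, $s_n\to\infty$ and $s_n/n\to0$. Suppose that, for a finite profile $\psi$,*
$$\frac{\sqrt{n/s_n}}{\sigma(x_0)}\big(f_n(x_0+t/s_n)-f_n(x_0)\big)\to\psi(t)\quad\text{for all }t.$$
*Then, for a universal $c>0$ and every neighborhood $U$ of $x_0$,*
$$\liminf_{n\to\infty}\ \sup_{x\in U}e_n(x)\ge c\,\alpha B^2\big(d_\psi(0)+\lambda_\psi(0)\big)^2.$$
*The right side is positive unless $\psi$ is linear.*

In particular, the bound is positive for each of Wright's profiles $A|t|^\theta\operatorname{sgn}(t)$ with $\theta\ne1$, although HulC is valid at $x_0$ itself.

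### 3.2 Necessity of Local Oddness

**Theorem 3.3.** *Assume (R1), with $f_n=f$ fixed and strictly increasing. For $x\in(0,1)$, consider the following properties.*

1. *Validity:* $\limsup_ne_n(x)\le0$.
2. *Chernoff limit:* $d_n(x)\to0$.
3. *Local oddness:* $\dfrac{f(x+h)-f(x)}{f(x)-f(x-h)}\to1$ *as* $h\downarrow0$.
4. *Local linearity:* $\dfrac{f(x+sh)-f(x)}{f(x+h)-f(x)}\to s$ *as* $h\downarrow0$, *for every* $s\in\mathbb R$.

*At every continuity point of $f$, we have $4\Rightarrow2\Rightarrow1$ and $4\Rightarrow3\Rightarrow1$. At Lebesgue almost every $x$, all four properties are equivalent.*

### 3.3 Examples

**Example 3.1 (A constant function).** Let $f$ and $\sigma$ be constant. The profile is constant on $(0,1)$, and the arcsine law gives $b_\psi(x)+1/2=(2/\pi)\arcsin\sqrt x$. By Lemma D.1, the average miscoverage tends to $\pi\int_0^1u^B\sin(\pi u)\,du$. For $B=6$ this is about $0.158$, against the nominal $0.031$.

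**Example 3.2 (Sharpness of Theorem 3.3).** Let $\nu_k=2^{k^2}$ and $0<a_k\le1/2$, and put
$$\Pi_k(x)=\prod_{j\le k}(1+a_j\cos2\pi\nu_jx).$$
Let $\mu$ be the weak limit of $\Pi_k(x)\,dx$, and set $f(x)=\mu[0,x]$. This Riesz product has no atoms, and it is singular if $\sum a_k^2=\infty$ (Zygmund, 1959, Section V.7).

For small $h$, choose $k$ with $(\nu_k\nu_{k+1})^{-1/2}\le h<(\nu_{k-1}\nu_k)^{-1/2}$. Then $h\nu_{k-1}\to0$ and $h\nu_{k+1}\to\infty$. We have $|(\log\Pi_j)'|\le C\nu_j$, and $\mu$ is $\Pi_k$ times a measure with period $1/\nu_{k+1}$ and mean one. Hence, for fixed $s\neq0$,
$$f(x+sh)-f(x)=(1+o(1))\,\Pi_{k-1}(x)\int_x^{x+sh}(1+a_k\cos2\pi\nu_ky)\,dy.\tag{4}$$
In particular, $f$ is strictly increasing.

*(a) Take $a_k=1/(2\sqrt k)$.* By (4), $f$ is locally linear at every point. Thus HulC is valid and the limit is Chernoff's throughout $(0,1)$, although $f'=0$ almost everywhere. Singular functions with this kind of symmetry go back to Carleson (1967).

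*(b) Take $a_k=1/2$.* At $h=1/\nu_k$, the ratio in property 4 equals
$$\int_0^s\big(1+\tfrac12\cos2\pi(u+\nu_kx)\big)\,du+o(1).$$
No subsequential limit of these functions of $s$ is linear. So local linearity fails everywhere, and Theorem 3.3 shows that HulC is invalid at almost every point.

On the other hand, (4) gives local oddness whenever $\operatorname{dist}(\nu_kx,\mathbb Z)\to0$. This holds if, for every $k$, the binary digits of $x$ in places $k^2+1,\dots,k^2+\lfloor\sqrt k\rfloor$ vanish. These places have density zero, so such points form a set of Hausdorff dimension one. On this set, HulC is valid without local linearity.

## 4. Discussion

For a fixed strictly increasing function, the oddness condition of MSK cannot be weakened except on a null set. The points at which HulC is valid without a Chernoff limit also form a null set. For triangular arrays, the average loss of coverage is governed by the average squared distance from Chernoff's law.

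These results have three limitations. First, they do not decide whether oddness is necessary at one prescribed point. Second, the constants are not explicit, and we give no rate for the $o(1)$ term in Theorem 3.1. Third, the lower bounds concern HulC applied to the isotonic LSE. They do not restrict procedures designed for all monotone functions, such as those of Dümbgen (2003) and Cai, Low and Xia (2013).

# Appendices

## A. Proofs of Lemmas 2.4 and 2.5

*Proof of Lemma 2.4.* (a) Almost surely $M_+>0$, so $M_+=\sup_{s\ge h}Z_+(s)$ for some rational $h>0$. Each such supremum is the Gaussian variable $-W(h)$ plus an independent variable. Hence $M_+$ has no finite atom. The same holds for $M_-$, which is independent of $M_+$, so ties have probability zero. Increasing $\varphi$ lowers $M_+$ and raises $M_-$, and reflection exchanges their laws.

(b) The switching relation (Groeneboom and Jongbloed, 2014, Lemma 3.2) compares the slope with $a$ according to the side of $t$ on which $W(u)+\Psi(u)-au$ has the smaller infimum. For $\varphi=\psi(t+\cdot)-a$, it says that $M_+<M_-$ implies $S_\psi(t)\ge a$, and $M_+>M_-$ implies $S_\psi(t)\le a$. Thus
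$$\mathbb P(S_\psi(t)>a)\le Q(\varphi)\le\mathbb P(S_\psi(t)\ge a).$$
As a function of $a$, $M_+$ is convex, non-decreasing and lower semicontinuous. It is finite exactly when $a<\sup\psi$. It is therefore continuous with values in $[0,\infty]$, and so is $M_-$. By (a), $Q(\varphi)$ is continuous in $a$, and the claim follows.

(c) This is Brownian scaling.

(d) Time inversion and the reflection principle give
$$\mathbb P\big(W(u)\ge\rho u/8\text{ for some }u\ge\rho/2\big)\le e^{-\rho^3/256}.$$
Apply this to the Brownian increments of $Z_\pm$ after time $\rho/2$. Outside an event of probability at most $2e^{-\rho^3/256}$, we have $Z_\pm(s)<Z_\pm(\rho/2)$ for all $s\ge\rho$, under both $\varphi_0$ and $\varphi_1$. The suprema then agree. ∎

*Proof of Lemma 2.5.* The variable
$$N=\sup_s\big(|W(s)|+D|s|-s^2/8\big)$$
has finite exponential moments of all orders. For $\varphi\in\mathcal C_D$, the processes associated with $\varphi-a$ satisfy
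$$-N-s^2\pm as\le Z_\pm(s)\le N-s^2/8\pm as.\tag{5}$$
If $a>2N+1$, then $M_+\ge Z_+(1)>N\ge M_-$. Together with its reflection, this gives the tail bound in (a).

*The upper bound.* Passing through $\max(\varphi_0,\varphi_1)\in\mathcal C_D$, we may assume $g\ge0$. Change $\varphi_0$ into $\varphi_1$ one unit interval at a time. The resulting series telescopes, because (5) confines all maximizers to one random compact set. By reflection, it suffices to treat $g$ supported in $[j,j+1]$ for an integer $j\ge0$. Put $\varepsilon=\int g$.

Let $Z_+$ correspond to $\varphi_0-a$, and let $\tau$ be the first time it reaches $M_-$. The change from $\varphi_0$ to $\varphi_1$ affects the event $\{M_+<M_-\}$ only if
$$j\le\tau<\infty\quad\text{and}\quad\sup_{s\ge\tau}Z_+(s)\le Z_+(\tau)+\varepsilon.$$
On $[\tau,\tau+1]$, we have $\varphi_0-a\le\mu:=D+2(\tau+1)+a_-$, where $a_-=\max(-a,0)$. With $\Phi$ the standard normal distribution function, for fixed $\mu\ge0$,
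$$\mathbb P\Big(\sup_{0\le u\le1}(W(u)-\mu u)\le\varepsilon\Big)=\Phi(\mu+\varepsilon)-e^{-2\mu\varepsilon}\Phi(\mu-\varepsilon)\le\varepsilon(1+2\mu).$$
By the strong Markov property, $Q$ changes by at most $\varepsilon\,\mathbb E[(1+2\mu)\mathbf 1\{j\le\tau<\infty\}]$.

We claim that $\tau+a_-\le C(1+N)$ on $\{\tau<\infty\}$. If $a\le0$, then (5) gives
$$|a|-N-1\le M_-=Z_+(\tau)\le N-\tau^2/8.$$
If $a>0$, then $Z_+(\tau)\ge0$ gives $\tau\le8a+\sqrt{8N}$. If in addition $\tau>1$, then $a-N-1\le Z_+(1)\le M_-\le N$. This proves the claim. The exponential moments of $N$ now bound the change in $Q$ by $C_D\varepsilon e^{-2(j+1)}$, which proves (a).

*A lower bound.* Take $a=0$, fix an integer $J\ge1$, and let $g\ge0$ be supported in $[0,J]$. Constants in this part depend on $D$ and $J$. In particular, $\varepsilon=\int g\le C$. With $Z_+$ corresponding to $\varphi_0$, put
$$\zeta=-W(J),\qquad\beta(s)=Z_+(s)-s\zeta/J\quad(0\le s\le J),\qquad M'=\sup_{s\ge J}Z_+(s)-Z_+(J).$$
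The objects $\zeta,\beta,M',M_-$ are independent. Choose $K$ so that $\mathbb P(\sup|\beta|\le K)\ge1/2$ for all $\varphi_0\in\mathcal C_D$. Each of $M'$ and $M_-$ exceeds $2K+1$ with probability bounded below, as one unit increment shows. Both are uniformly tight by (5). Hence, for some $K'$, the event
$$\sup|\beta|\le K,\qquad M',M_-\in[2K+1,K']$$
has probability at least $c$.

On this event, suppose that
$$0<\zeta+\beta(J)+M'-M_-<\min(\varepsilon,1).$$
Then $M_+>M_-$ under $\varphi_0$. Also $\zeta<M_--K$, so $\sup_{[0,J]}Z_+\le\max(\zeta,0)+K<M_-$. Passing to $\varphi_1$ lowers $Z_+$ by exactly $\varepsilon$ after time $J$, so $M_+<M_-$ under $\varphi_1$. The displayed condition places $\zeta$ in an interval of length $\min(\varepsilon,1)$ inside a fixed compact set. It follows that $Q(\varphi_1)-Q(\varphi_0)\ge c_J\varepsilon$.

By reflection and monotonicity, $Q(\varphi_1)-Q(\varphi_0)\ge c_J\int_{-J}^Jg$ whenever $g\ge0$. Averaging over $J$ gives $Q(\varphi_1)-Q(\varphi_0)\ge\int\underline k_Dg$, where
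$$\underline k_D(s)=\min\Big\{e^{-2|s|},\ \sum_{J\ge1}2^{-J}c_J\mathbf 1\{|s|\le J\}\Big\}.$$

*The kernel.* Let $\bar k(s)=C_De^{-2|s|}$, with $C_D\ge1$, and let $\varphi^*=\max(\varphi_0,\varphi_1)$. By the two bounds, there are $\theta_0,\theta_1\in[0,1]$ with
$$Q(\varphi^*)-Q(\varphi_i)=\int\big(\theta_i\underline k_D+(1-\theta_i)\bar k\big)(\varphi^*-\varphi_i),\qquad i=0,1.$$
Use the kernel with $\theta_0$ on $\{g\ge0\}$ and the kernel with $\theta_1$ on $\{g<0\}$. This proves (b). Each $\theta_i$ solves a linear equation, and we take it to be $0$ when it is undetermined. The kernel therefore depends measurably on any parameter on which $\varphi_0,\varphi_1$ depend measurably. ∎

## B. Proof of Lemma 2.6

Let $K\ge9$ be a large constant, chosen below, and put $D=2K$. Since $|\psi|\le T$ on $(-T,T)$, the claim is trivial for $T\le K$. Assume $T>K$. By reflection, it suffices to prove $\psi(t)\ge t-K-1$.

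On $U=(-T,T+K)$, define the convex function
$$G(t)=t+\tfrac18\big(e^{t-T-K}+e^{-t-T}+t^2/T^2\big).$$
It satisfies
$$0\le G(t)-t\le1,\qquad|G'(t)-1|\le\tfrac12,\qquad G''(t)\ge\tfrac18\big(e^{-\operatorname{dist}(t,\partial U)}+T^{-2}\big).$$
Let $A=\sup_{|t|<T}(G(t)-\psi(t))$. We must show $A\le K+1$, so suppose that $A>K+1$.

The function $G(t)-\psi(t-)$ is upper semicontinuous on $(-T,T]$, and is at most $K+1$ for $t\le-T+K$. It therefore attains the value $A$ at some $t_0\in(-T+K,T]$. Hence $\rho_0:=\operatorname{dist}(t_0,\partial U)\ge K$. Moreover, $\psi\ge G-A$ on all of $U$, since $G-A<T\le\psi$ on $(T,T+K)$.

Put $\kappa=e^{-\rho_0}+T^{-2}$. Let $0<\eta\le1/2$ and $t\in(t_0-\eta,t_0)$. Then
$$\psi(t)\le\psi(t_0-)\le G(t)-A+2\eta,$$
and $G''\ge\kappa/40$ on $[t-1,t+1]$. For $|s|<\rho:=\rho_0-1$, convexity gives
$$\psi(t+s)-\psi(t)\ \ge\ \varphi(s):=G'(t)s+\frac{\kappa}{80}\min(s^2,1)-2\eta .$$
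The function $\varphi$ lies in $\mathcal C_1$. Comparing it with the odd function $G'(t)s$ through Lemma 2.5(b), we get
$$Q(\varphi)\ge\tfrac12+c_1\kappa-C_1\eta$$
for universal constants $c_1,C_1$.

Let $\chi$ equal $\varphi$ on $(-\rho,\rho)$, $-\infty$ on $(-\infty,-\rho]$, and $\varphi(\rho)$ on $[\rho,\infty)$. Since $\psi$ is monotone, $\psi(t+\cdot)-\psi(t)\ge\chi$. Lemma 2.4(a) and (d) give
$$b_\psi(t)\ge c_1\big(e^{-\rho_0}+T^{-2}\big)-C_1\eta-2e^{-(\rho_0-1)^3/256}.$$
Choose $K$ so that $2e^{-(\rho_0-1)^3/256}\le c_1e^{-\rho_0}$ for all $\rho_0\ge K$, and so that $\eta:=c_1T^{-2}/(2C_1)\le1/2$ for all $T>K$. Then $b_\psi\ge c_1T^{-2}/2$ on a subinterval of $(-T,T)$ of length $\eta$. Consequently,
$$\int_{-T}^T|b_\psi|\ge\frac{c_1^2}{4C_1}T^{-4}.$$
This contradicts the hypothesis when $c_0<c_1^2/(4C_1)$. ∎

## C. Proof of Lemma 2.7

*Step 1: a barrier.* Let $u(t)=|t|-e^{-|t|}$. Since $u$ is Lipschitz, $|\mathcal Lu|\le C$. The difference between $u(y)$ and $y-e^{-y}$ vanishes for $y\ge0$ and is at most $3e^{|y|}$ for $y<0$. Hence, for $t\ge0$,
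$$\mathcal Lu(t)\le-e^{-t}\int p_t(s)(\cosh s-1)\,ds+3Ke^{-2t}\le-ce^{-t}+3Ke^{-2t}.$$
The case $t\le0$ is the same. So there is a constant $J\ge1$ with $\mathcal Lu(t)\le0$ for $|t|\ge J$.

*Step 2: improvement at one scale.* We prove the following for all sufficiently large $R$. If $|v|\le1$ on $\mathbb R$ and $|\mathcal Lv|\le R^{-3}$ on $[-2R,2R]$, then
$$|v-\ell|\le C/R\quad\text{on }[-R,R].\tag{6}$$
Here $\ell$ is the affine function whose value at $\pm R$ is the average of $v$ over $V_\pm=[\pm R-J,\pm R+J]$.

For large $R$, $\mathcal L[\min(t^2,9R^2)]$ lies between two positive constants on $[-2R,2R]$. Define
$$H(t)=\frac6R\big(u(t-R)+u(t+R)-2R\big)-\frac A{R^3}\min(t^2,9R^2).$$
For a suitable constant $A$, we have on $[-2R,2R]$
$$\mathcal L(v+H)\le C/R,\qquad\text{and}\qquad\mathcal L(v+H)\le-R^{-3}\ \text{ outside }V_+\cup V_-.\tag{7}$$
Also, $H(t)=12\max(|t|/R-1,0)+O(1/R)$ uniformly in $t$.

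By continuity, we can choose $\beta$ so that $g(t)=v(t)+H(t)-\beta t$ has the same infimum on $V_+$ as on $V_-$. Since $|v+H|\le1+C/R$ on these sets, $|\beta|\le2/R$ for large $R$. It follows that $g(0)\le2$, while $g(t)\ge6$ for $|t|\ge2R$.

Let $g_*=\inf_{\mathbb R}g$. If $g(t)<g_*+R^{-3}$, then $|t|<2R$ and $\mathcal Lg(t)>-R^{-3}$. By (7), such a point lies in $V_+\cup V_-$. Thus $g_*$ is the infimum on each of $V_+$ and $V_-$. Pick $t_\pm\in V_\pm$ with $g(t_\pm)<g_*+R^{-3}$. By (7),
$$\underline p(2J)\int_{V_\pm}(g-g_*)\le Pg(t_\pm)-g_*\le C/R .$$
Therefore $\ell(\pm R)\le g_*\pm\beta R+C/R$. For $|t|\le R$, we conclude that
$$v(t)\ge g_*+\beta t-C/R\ge\ell(t)-C/R.$$
Applying this to $-v$ proves (6).

*Step 3: all scales.* Now let $v$ be as in the lemma. Let $\ell_R$ be a best uniform affine approximation to $v$ on $[-R,R]$, with error $\omega(R)$. For a large $R_1$, put
$$\Omega=\sup_{R\ge R_1}R^{-7}\omega(R).$$
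This is finite because $v$ is bounded. For $R\ge R_1$, we have $|\ell_{2R}(t)-\ell_R(t)|\le129\,\Omega R^6\max(R,|t|)$. Summing over dyadic scales gives
$$|v(t)-\ell_R(t)|\le C\Omega\max(R,|t|)^7\quad\text{for all }t.$$

The function $v_R=(v-\ell_R)\mathbf 1_{[-3R,3R]}$ therefore satisfies $|v_R|\le C\Omega R^7$. By the exponential bound on $p_t$, it also satisfies $|\mathcal Lv_R|\le C\delta R^5+C\Omega$ on $[-2R,2R]$. Apply (6) to $v_R$ divided by $C(\Omega R^7+\delta R^8)$. This gives $\omega(R)\le C(\Omega R^6+\delta R^7)$, and hence
$$\Omega\le C\Omega/R_1+C\delta,$$
with $C$ independent of $R_1$. Taking $R_1\ge2C$ yields $\Omega\le2C\delta$. The lemma follows with $\ell=\ell_{R_1}$. ∎

## D. Proofs for Section 3

Extend $f_n$ by $-\infty$ to the left of $0$ and by $+\infty$ to the right of $1$. The next lemma is a version of the limit theorem of MSK that allows moving points and arbitrary profiles.

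**Lemma D.1.** *Assume (R1). Let $x_n\in(0,1)$ and $nr_n\to\infty$. Suppose either that $\sigma$ is constant and $\sigma_n=\sigma$, or that $r_n\to0$ and $\sigma_n-\sigma(x_n)\to0$. Suppose that*
$$\varphi_n(s)=\sqrt{nr_n}\,\big(f_n(x_n+r_ns)-f_n(x_n)\big)/\sigma_n$$
*converges pointwise to a profile $\varphi$ that is finite near $0$. Then both $\sqrt{nr_n}\,(\widehat f_n(x_n)-f_n(x_n))/\sigma_n$ and $S_{\varphi_n}(0)$ converge to $S_\varphi(0)$ in Kolmogorov distance.*

*Proof.* Fix $a$. Put $m=nr_n$, $u_i=(X_i-x_n)/r_n$ and $a_n=f_n(x_n)+a\sigma_n/\sqrt m$. Define
$$Z_{n,\pm}(s)=\mp\sum_{i:\,0<\pm u_i\le s}\Big(\frac{\xi_i}{\sigma_n\sqrt m}+\frac{\varphi_n(u_i)-a}m\Big),\qquad M_{n,\pm}=\sup_{s\ge0}Z_{n,\pm}(s).$$
The summands equal $(Y_i-a_n)/(\sigma_n\sqrt m)$. By the min-max formula for the LSE, $M_{n,+}<M_{n,-}$ implies $\widehat f_n(x_n)>a_n$, and $M_{n,+}>M_{n,-}$ implies $\widehat f_n(x_n)<a_n$.

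Let $I$ be the interior of $\{|\varphi|<\infty\}$. On a compact subinterval of $I$, the $\varphi_n$ are eventually uniformly bounded. Given the design, the errors are independent and satisfy Lyapunov's condition. The invariance principle therefore applies to the noise terms. The drift terms have the required limiting means and variances $O(1/m)$. They are differences of monotone functions with continuous limits, so they converge uniformly in probability. Thus $Z_{n,\pm}$ converge jointly on such intervals to the processes $Z_\pm$ of $\varphi-a$.

We next control the right tail; the left tail is the same. For independent centered $\eta_j$ and positive non-decreasing $w_j$, the Hájek–Rényi (1955) inequality states that
$$\mathbb P\Big(\max_j|\eta_1+\dots+\eta_j|/w_j\ge1\Big)\le\sum_j\operatorname{Var}(\eta_j)/w_j^2.$$
Suppose $\varphi_n-a\ge\mu>0$ on $(T,\infty)$. Applying the inequality given the design, with $w_j=y+j\mu/m$, yields
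$$\mathbb P\Big(\sup_{s\ge T}Z_{n,+}(s)-Z_{n,+}(T)\ge y\Big)\le\frac C{\mu y}.\tag{$*$}$$
There are three cases.

- If $\varphi\le a$ everywhere, then $M_+=\infty$, and convergence on compact sets gives $M_{n,+}\to\infty$ in probability.
- If $\sup I=\infty$ and $\varphi>a$ somewhere, then $Z_+(T)\to-\infty$. By $(*)$, for large $T$ and then large $n$, the supremum beyond $T$ is negative with probability close to one.
- If $\sup I<\infty$, take $0<T<\sup I<T'$. Since $\varphi_n(T')\to\infty$, $(*)$ shows that the upward increment after $T'$ is $o_p(1)$. On $[T,T']$ we have $\varphi_n-a\ge-|a|$. Kolmogorov's inequality shows that the upward increment there is small in probability when $T'-T$ is small.

Hence $(M_{n,+},M_{n,-})$ converges in law to $(M_+,M_-)$ in $[0,\infty]^2$. The limit has no ties, so
$$\mathbb P\big(\widehat f_n(x_n)>a_n\big)\to Q(\varphi-a).$$
The same argument applies to $S_{\varphi_n}(0)$, with $e^{-2\mu y}$ on the right of $(*)$. By Lemma 2.4(b), the limiting distribution function is continuous, so the convergence is uniform in $a$. ∎

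Define the local scale
$$r_n(x)=\sup\big\{h>0:\sqrt{nh}\,(f_n(x+h)-f_n(x-h))\le2\big\}.$$
With $r_n=r_n(x_n)$, we have $|\varphi_n|\le2/\sigma_n$ on $(-1,1)$, and $\varphi_n(s)-\varphi_n(-s)\ge2/\sigma_n$ for $s>1$. By Helly's theorem, every subsequence of $\varphi_n$ has a further subsequence converging to a profile that is finite near $0$. Lemmas D.1 and 2.4(c) give the following.

**Lemma D.2.** *Assume (R1). Suppose $nr_n(x_n)\to\infty$, and let $\sigma_n$ be as in Lemma D.1 with $r_n=r_n(x_n)$. Put $\psi_n=\sqrt nf_n/\sigma_n$. Then the Kolmogorov distance between $\sqrt n\,(\widehat f_n(x_n)-f_n(x_n))/\sigma_n$ and $S_{\psi_n}(x_n)-\psi_n(x_n)$ tends to zero.*

Below, write $\psi_{n,x}=\sqrt nf_n/\sigma(x)$, and let
$$p_n(x)=\mathbb P\big(\widehat f_n(x)>f_n(x)\big),\qquad q_n(x)=\mathbb P\big(\widehat f_n(x)<f_n(x)\big),\qquad b_n=p_n-\tfrac12.$$
Independence of the batches gives $e_n=p_n^B+q_n^B-\alpha$. Define
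$$\Gamma(y)=(\tfrac12+y)^B+(\tfrac12-y)^B-\alpha=\alpha\sum_{k\ge1}\binom B{2k}(2y)^{2k}.$$
Then
$$\alpha B^2y^2\le\Gamma(y)\le4y^2\qquad(|y|\le\tfrac12).\tag{8}$$
In the white noise model, the excess miscoverage is exactly $\Gamma(b_\psi)$. In the regression model, $e_n(x_n)=\Gamma(b_n(x_n))+o(1)$ whenever Lemma D.1 or D.2 applies, because the approximating laws have no atoms.

*Proof of Theorem 3.1.* We have $p_n+q_n\le1$ and $p_n,q_n\le1/2+d_n$. Convexity and (8) give
$$e_n\le\Gamma\big(\min(d_n,1/2)\big)\le4d_n^2.$$

For the lower bound, let $G_n=\{x\in(0,1):nr_n(x)\ge m_n\}$. If $x\notin G_n$ is at distance at least $m_n/n$ from the boundary, then
$$f_n(x+m_n/n)-f_n(x-m_n/n)>2/\sqrt{m_n}.$$
By Markov's inequality, the measure of $(0,1)\setminus G_n$ is at most
$$2m_n/n+m_n^{3/2}\big(f_n(1)-f_n(0)\big)/n.$$
By (R2), we can let $m_n\to\infty$ so slowly that this tends to zero.

Fix $R$, and compute $h_R(x)$ for the profile $\psi_{n,x}$. If $\sigma$ is not constant, then (R3) implies that $r_n(x)$ and $h_R(x)$ tend to zero uniformly in $x$. Indeed, a window of fixed length contains a cell of a fixed finite grid, and the increment of $\sqrt nf_n$ over each cell diverges.

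Apply Lemma D.2 along arbitrary sequences of points. It gives $\varepsilon_n\to0$ such that, for all $x,y\in G_n$ with $|y-x|\le h_R(x)$,
$$|b_{\psi_{n,x}}(y)-b_n(y)|+|d_{\psi_{n,x}}(x)-d_n(x)|+|e_n(x)-\Gamma(b_n(x))|\le\varepsilon_n .$$
For $x\in G_n$, Theorem 2.1 now yields
$$d_n(x)\le C\Big(|b_n(x)|+\mathcal M\big(|b_n|+\mathbf 1_{(0,1)\setminus G_n}\big)(x)+R^{-5}+\varepsilon_n\Big).$$
Square, integrate, and use the $L^2$ bound for $\mathcal M$. This gives
$$\int_0^1 d_n^2\le C\int_0^1 b_n^2+CR^{-10}+o(1),$$
with $C$ universal. By (8), $\int_0^1 e_n\ge\alpha B^2\int_0^1 b_n^2-o(1)$. Since $R$ is arbitrary, the lower bound follows. ∎

*Proof of Proposition 3.2.* Fix $t$, and apply Lemma D.1 with $x_n=x_0+t/s_n$, $r_n=1/s_n$ and $\sigma_n=\sigma(x_0)$. The limit profile is $\psi(t+\cdot)-\psi(t)$, so $e_n(x_n)\to\Gamma(b_\psi(t))$. By (8),
$$\liminf_n\sup_{x\in U}e_n(x)\ge\alpha B^2\sup_tb_\psi(t)^2.$$
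Theorem 2.1 with $R\to\infty$ gives the stated bound. Positivity follows from Corollary 2.2(b), since $\psi(0)=0$. ∎

*Proof of Theorem 3.3.* At a continuity point $x$, we have $nr_n(x)\to\infty$. Strict monotonicity gives $r_n\to0$ uniformly. By Lemma D.2 and (8), property 1 is therefore equivalent to $b_n(x)\to0$. This proves $2\Rightarrow1$. Taking $s=-1$ proves $4\Rightarrow3$.

Form $\varphi_n$ with $x_n=x$, $r_n=r_n(x)$ and $\sigma_n=\sigma(x)$. Under property 3, every subsequential limit of $\varphi_n$ is odd, so $b_n(x)\to0$ by Lemma D.1. Under property 4, $\varphi_n(s)/\varphi_n(1/2)\to2s$ and $\varphi_n(1/2)$ is bounded. Every subsequential limit is then linear and non-constant, so $d_n(x)\to0$.

It remains to prove $1\Rightarrow4$ almost everywhere. By Egorov's theorem, the set of continuity points satisfying property 1 is, up to a null set, a countable union of measurable sets $F$ on which $b_n\to0$ and $nr_n\to\infty$ uniformly. By Lebesgue's density theorem, it suffices to treat a density point $x\in F$ of such a set.

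Fix $R$ and consider the profile $\psi_{n,x}$. Its window $h_R(x)$ tends to zero, and Lemma D.2 gives
$$\sup\big\{|b_{\psi_{n,x}}(y)|:\ y\in F,\ |y-x|\le h_R(x)\big\}\to0.$$
The proportion of $(x-h,x+h)$ outside $F$ tends to zero uniformly over $0<h\le h_R(x)$. Hence $\Delta_R(x)\to0$. Since $R$ is arbitrary, Theorem 2.1 gives $\lambda_{\psi_{n,x}}(x)\to0$. By monotonicity, there are $\rho_n>0$ such that
$$\sqrt{n\rho_n}\,\big(f(x+\rho_ns)-f(x)\big)/\sigma(x)\to s\quad\text{locally uniformly in }s.\tag{9}$$

Strict monotonicity forces $\rho_n\to0$. The function $\Lambda(h)=\sqrt h\,(f(x+h)-f(x))/\sigma(x)$ is increasing. By (9), $\sqrt n\,\Lambda(s\rho_n)\to s^{3/2}$ for $s>0$, and $\sqrt n\,\Lambda(\rho_{n+1})\to1$. Hence $\rho_{n+1}/\rho_n\to1$.

Given a small $h>0$, let $n$ be the largest index with $\rho_n\ge h$. As $h\downarrow0$, we have $n\to\infty$ and $h/\rho_n\to1$. Property 4 now follows from (9). ∎
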